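# Exact Ergodic Generative Flows in Entropic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergodic Generative Flows (EGFs) sample a target by applying finitely many diffeomorphisms under a learned policy. Their universality theorem makes the flow-matching error small, but it neither makes the error zero nor controls the sampling time. We prove an exact and quantitative version. On every closed connected manifold of dimension at least two, and for all $p\ge2$ and $\varepsilon>0$, we construct $p$ volume-preserving diffeomorphisms with the following property. Every target of relative entropy $H$ is sampled exactly from the uniform source in $(1+\varepsilon)H/\log p+O(\log(2+H))$ expected steps. The implied constant is absolute, so it depends on neither the manifold nor its dimension. No choice of moves improves the leading coefficient $1/\log p$. We also characterize the moves that allow exact sampling, and show that a frozen policy never suffices.

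## 1. Introduction

Generative flow networks (Bengio et al., 2021) draw samples by running a Markov chain until a learned stopping rule fires. The sample is exact when a conservation law, the flow-matching constraint, holds. On continuous spaces this constraint usually involves an intractable integral.

Brunswic et al. (2025) remove the integral by letting the chain choose among finitely many diffeomorphisms, which we call *moves*. They prove that an ergodic policy makes the flow-matching error arbitrarily small, and they give examples on tori and spheres. They ask for bounds on the number of moves needed and for control of mixing in high dimension. Brunswic (2026) strengthens the approximation to $L^q$ norms and obtains exact flows under an $L^\infty$ mixing hypothesis. As we shall see, finitely many moves can never satisfy that hypothesis.

This leaves three questions. Can finitely many moves give exact samples? How many moves are needed on a general manifold? How long must the trajectories be?

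**Main contributions:**

1. We give a necessary and sufficient condition on the moves for exact universality. Whenever it holds, the sampling time is at most linear in the relative entropy (Theorem 3.4).
2. We construct exactly universal moves on every closed connected manifold of dimension at least two, with an explicit bound on the sampling time that does not involve the manifold (Theorem 3.6, our main result). Two moves suffice and one does not.
3. We prove matching lower bounds. The optimal worst-case time with $p$ moves is $H/\log p$ up to a logarithmic term (Corollary 3.8).

## 2. Preliminaries: Universality of EGFs

Throughout, $\mathcal S$ is a closed connected Riemannian manifold of dimension $d$, and $\lambda$ is its volume, normalized to mass one. Logarithms are natural. We write $\mathrm{TV}(\nu,\mu)=\sup_A|\nu(A)-\mu(A)|$ and $\mathrm{KL}(\nu)=\int f\log f\,d\lambda$ for $\nu=f\lambda$.

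The moves are $C^\infty$ diffeomorphisms $\Phi_1,\dots,\Phi_p$. For a word $w=i_1\cdots i_m$ of length $|w|=m$, possibly empty, set
$$\Phi_w=\Phi_w^+=\Phi_{i_m}\circ\cdots\circ\Phi_{i_1},\qquad \Phi_w^-=\Phi_{i_m}^{-1}\circ\cdots\circ\Phi_{i_1}^{-1}.$$
Inverse moves are used only in proofs and are not available to the sampler.

A *flow* consists of a measurable policy $(\alpha^i)_{i\le p}$, with $\alpha^i\ge0$ and $\sum_i\alpha^i=1$, and an integrable outflow $f^*\ge0$. Equivalently, it is a family of finite measures $F_i=\alpha^if^*\lambda$. Its size is $|F|=\sum_iF_i(\mathcal S)$. It is *exact* from a probability $\nu$ to a probability $\mu$ if
$$\nu+\sum_i(\Phi_i)_\#F_i=\mu+\sum_iF_i. \tag{1}$$
The sampler starts at $s_1\sim\nu$. At a state $s$ it stops with probability $\frac{d\mu}{d(\mu+f^*\lambda)}(s)$, and otherwise applies $\Phi_i$ with probability $\alpha^i(s)$. Its output is $s_\tau$.

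**Theorem 2.1** (Bengio et al., 2021; Brunswic et al., 2024). *If (1) holds, then $s_\tau\sim\mu$ and $\mathbb E\tau\le1+|F|$.*

The result we improve is the following.

**Theorem 2.2** (Brunswic et al., 2025, Theorems 3.4 and B.1). *Fix a policy that is ergodic for a finite invariant measure equivalent to $\lambda$. For all probabilities $\nu,\mu\ll\lambda$, the outflow can be chosen so that the two sides of (1) are arbitrarily close in total variation norm.*

**Limitation ①:** The error need not vanish.

**Limitation ②:** The flow in the proof has size proportional to $NK$. Here $K$ bounds the densities and $N$ is the length of an ergodic average, for which there is no rate. For a target uniform on a small set, $K$ is already exponential in the entropy.

**Limitation ③:** Suitable moves are exhibited only on tori and spheres.

## 3. Exact Ergodic Generative Flows

**Definition 3.1.** The moves are *exactly universal* if any two probabilities of finite relative entropy are joined by an exact flow.

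Such moves generate an ergodic group, because no flow carries mass out of an invariant set. Their flows are therefore EGFs.

Theorem 2.2 fixes the policy and varies only the outflow. Exactness cannot be reached that way.

**Proposition 3.2.** *For any moves and any fixed policy, there are two bounded probability densities that no exact flow with this policy joins. In particular, a single move is never exactly universal, even if it is ergodic.*

Section 3.1 obtains exact flows by letting the policy depend on the source and the target. Section 3.2 proves that their sampling time is nearly optimal. Proofs are in the appendices.

### 3.1 Exact Universality From Spreading

#### 3.1.1 Master Theorem

**Definition 3.3.** Let $\ell:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. The moves are *$\ell$-spreading* if, for every $b\ge0$, every probability $\nu\le e^b\lambda$ and each sign $\pm$, there is a random pair $(X,W)$ with
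$$X\sim\nu,\qquad |W|\le\ell(b),\qquad \mathrm{TV}\big(\mathrm{law}(\Phi^\pm_WX),\lambda\big)\le\tfrac14 .$$

The word $W$ may depend on $X$.

**Theorem 3.4.** *Put $h(\nu)=\mathrm{KL}(\nu)+\log(1+\mathrm{KL}(\nu))+4$. If the moves are $\ell$-spreading, any $\nu,\mu$ of finite relative entropy are joined by an exact flow with*
$$|F|\le\ell(h(\nu))+\ell(h(\mu)). \tag{2}$$
*Moreover, for arbitrary moves the following are equivalent:*

1. *They are exactly universal.*
2. *They are $\ell$-spreading for some affine $\ell$.*
3. *For some constant $c$, any such $\nu,\mu$ are joined by an exact flow with $\mathbb E\tau\le c\,(1+\mathrm{KL}(\nu)+\mathrm{KL}(\mu))$.*

For example, suppose the moves preserve $\lambda$ and the uniform policy is summably $L^2(\lambda)$-mixing in the sense of Brunswic et al. (2025). The powers of its transition operator and of the adjoint then decay exponentially on mean-zero functions. So condition 2 holds, and these moves are exactly universal.

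#### 3.1.2 Spreading on Tori

Let
$$u=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad v=\begin{pmatrix}1&0\\2&1\end{pmatrix},\qquad g_i=u^ivu^{-i}\quad(1\le i\le p).$$
For $d\ge2$, let $\sigma:\mathrm{SL}_2(\mathbb Z)\to\mathrm{SL}_d(\mathbb Z)$ be a direct sum of copies of the standard representation and, if $d$ is odd, one copy of the conjugation action on traceless integer $2\times2$ matrices. Define
$$T_i(x)=\sigma(g_i)x+t_i\qquad\text{on }\mathbb T^d,$$
with arbitrary translations $t_i$.

**Theorem 3.5.** *For all $d\ge2$ and $p\ge2$, the moves $T_1,\dots,T_p$ satisfy the conclusion of Theorem 3.6 below with $\varepsilon=0$.*

#### 3.1.3 Spreading on Closed Manifolds

**Theorem 3.6 (Main theorem).** *Let $d\ge2$, $p\ge2$ and $\varepsilon\in(0,1]$. There are volume-preserving $C^\infty$ diffeomorphisms $\Phi_1,\dots,\Phi_p$ of $\mathcal S$ with the following property. Any probabilities $\nu,\mu$ with $H=\mathrm{KL}(\nu)+\mathrm{KL}(\mu)<\infty$ are joined by an exact flow with*
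$$\mathbb E\tau\le1+|F|\le3+\frac{(1+\varepsilon)H+8\log(1+H)+41}{\log p}. \tag{3}$$

The moves are chosen once, before $\nu$ and $\mu$. By Proposition 3.2, the least number of moves for exact universality is thus two on every such manifold.

The proof cuts the torus along a hypersurface and copies its dynamics into a disc of $\mathcal S$ of nearly full volume. Small volume of the remainder is not enough, since a target may concentrate there. We therefore arrange that *every* point reaches the well-behaved region in a number of steps that stays bounded as the remainder shrinks. This overhead is paid only by very concentrated distributions, for which it is absorbed by $\varepsilon H$.

### 3.2 Optimality of the Sampling Time

**Theorem 3.7.** *Let $p\ge2$.*

*(a) If the moves preserve $\lambda$, every exact flow from $\nu$ to $\mu$ satisfies*
$$\mathrm{KL}(\mu)\le\mathrm{KL}(\nu)+(\mathbb E\tau-1)\log p+\log\mathbb E\tau+1 .$$

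*(b) Let the moves be arbitrary measurable maps, let $\nu$ be any source, and let $H\ge0$. There is a target $\mu\le e^H\lambda$ such that every sampler built from these moves, with total variation error at most $\delta$, has*
$$\mathbb E\tau\ge(1-\delta)\frac H{\log p}-2 .$$

By (a), from the uniform source the leading term of (3) is optimal within the factor $1+\varepsilon$ for each individual target, among volume-preserving moves. By (b), dropping volume preservation does not help in the worst case.

Let $\tau^*(H)$ be the infimum, over all choices of $p$ moves, of the worst-case expected time needed to sample exactly from $\lambda$ a target with $\mathrm{KL}(\mu)\le H$. Letting $\varepsilon\to0$ in (3) and using (b) gives the next statement.

**Corollary 3.8.** *On every closed connected manifold of dimension at least two, and for $p\ge2$,*
$$\frac H{\log p}-2\ \le\ \tau^*(H)\ \le\ \frac{H+8\log(1+H)+41}{\log p}+3 .$$

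The upper bound passes to parameterized models.

**Corollary 3.9.** *Use the moves of Theorem 3.6, and a family of models whose tuples $(\alpha^if^*)_i$ are dense in the non-negative cone of $L^1(\lambda)^p$. For every $\delta>0$, some model has sampling error at most $\delta$ and expected time at most the right side of (3) plus $\delta$.*

*Proof.* Approximate the exact flow by a model $F'$. The left side of (1) minus the right side is then a signed measure $e^+-e^-$, whose two parts have the same small mass $\eta$. The flow $F'$ satisfies (1) with source $\nu+e^-$ and target $\mu+e^+$. Apply Theorem 2.1 after normalizing. Started from $\nu$ alone, the same sampler has $\mathbb E\tau\le1+\eta+|F'|$ and error at most $2\eta$. ∎

So the time bound does not deteriorate as the accuracy increases.

## 4. Related Work

The closest results are Theorem 2.2 and those of Brunswic (2026). Both freeze a policy. The latter obtains exact flows between bounded densities when the policy mixes summably in $L^\infty$. Proposition 3.2 excludes this for finitely many moves; for a frozen backward policy, apply it to the inverse moves. Morozov et al. (2025) and Maksimov et al. (2026) relate minimal flows on finite graphs to trajectory length and optimal transport.

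DeWitt and Dolgopyat (2025) and DeWitt, Dolgopyat and Zhang (2026) prove spectral gaps for large classes of random volume-preserving diffeomorphisms. For finitely many maps, such a gap can be fed into Theorem 3.4. It gives a time $O(1+H)$ with a constant that depends on the system. Theorem 3.6 gives the optimal coefficient, up to $1+\varepsilon$, and absolute lower-order terms.

Several ingredients are borrowed:

- The toral estimate of Lemma B.1 is a routine extension of the two-dimensional results of Finkelshtein (2016) and Pinochet Lobos and Pittet (2018).
- Carrying toral dynamics to other manifolds through a cell goes back to Katok (1979) and Brin, Feldman and Katok (1981).
- Choosing a hypersurface that each orbit meets at most $d$ times follows the general-position idea of Lindenstrauss (1995).
- Repeated coupling is a classical device, and Theorem 3.7(a) is the usual entropy count for random words.

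The form $H+O(\log H)$ is familiar from exact channel simulation (Harsha et al., 2010; Li and El Gamal, 2018). There the sampler selects among independent proposals. Here all proposals are images of one point under a fixed finite set of smooth maps.

## 5. Limitations and Future Work

First, we remove $\varepsilon$ for a single choice of moves only on tori. We also do not know whether the logarithmic term in Corollary 3.8 is necessary.

Second, the moves of Theorem 3.6 come from general-position arguments, and we do not bound their derivatives. The bound counts moves, and says nothing about the cost of evaluating one. The exact policy is only measurable and the outflow only integrable.

Lastly, the results concern expressivity. We make no claim about network size or training, and we report no experiments. Non-compact spaces and dimension one are not covered.

## 6. Conclusion

On every closed connected manifold of dimension at least two, two fixed diffeomorphisms suffice to sample all targets of finite relative entropy exactly. With $p$ moves, the best possible sampling time is, to leading order, the relative entropy in base $p$.

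## A. Fundamentals of Exact Flows

**Lemma A.1.** *Let $X\sim\nu\ll\lambda$, and let $W$ be a random word with $\Phi_WX\sim\mu$ and $\mathbb E|W|<\infty$. Then some exact flow from $\nu$ to $\mu$ has $|F|=\mathbb E|W|$.*

*Proof.* Let $X_t$ be the position after $t$ letters, and put
$$F_i(A)=\mathbb E\,\#\{0\le t<|W|:\ X_t\in A,\ W_{t+1}=i\}.$$
There are countably many words and each $\Phi_w$ preserves null sets, so $F_i\ll\lambda$. Both sides of (1) equal $\mathbb E\sum_{t=0}^{|W|}\delta_{X_t}$. ∎

Conversely, the sampler of an exact flow produces such a pair, with $|W|=\tau-1$.

We use two elementary inequalities. For a probability density $f$ and a random integer $J\ge0$ with Shannon entropy $\mathrm{Ent}(J)$,
$$\int f\log^+f\,d\lambda\le\mathrm{KL}(f\lambda)+e^{-1},\qquad \mathrm{Ent}(J)\le1+\log(1+\mathbb EJ). \tag{4}$$
The first follows from $x\log x\ge-1/e$. The second holds because the geometric law maximizes entropy for a given mean.

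## B. Universality Theorems

### B.1 Master Theorem

*Proof of (2).* Suppose first that $\nu\le e^b\lambda$ and $\mu\le e^{b'}\lambda$. Spread $\nu$ with sign $+$ by a pair $(X,U)$, and $\mu$ with sign $-$ by a pair $(X',U')$. The two endpoint laws are within $1/2$ of each other. We may therefore couple the pairs so that the endpoints agree on an event $G$ of probability exactly $1/2$.

On $G$ we have $X'=\Phi_WX$, where $W$ is $U$ followed by the reversal of $U'$. Conditionally on $G^c$, the laws of $X$ and $X'$ are at most $2e^b\lambda$ and $2e^{b'}\lambda$. Repeat the construction on these conditional laws.

Round $j\ge0$ transports mass $2^{-j-1}$ by words of length at most $\ell(b+j\log2)+\ell(b'+j\log2)$. The rounds exhaust both measures. Since $\sum_j j2^{-j-1}=1$, concavity gives a pair $(X,W)$ with $X\sim\nu$, $\Phi_WX\sim\mu$ and
$$\mathbb E|W|\le\ell(b+\log2)+\ell(b'+\log2). \tag{5}$$

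Now let $\nu=f\lambda$ have finite relative entropy. Put $J=\lfloor\log^+f\rfloor$ and $m_j=\nu(J=j)$. When $m_j>0$, the conditional law $\nu_j=\nu(\cdot\mid J=j)$ is at most $e^{b_j}\lambda$, where $b_j=j+1-\log m_j$. By (4),
$$\log2+\sum_jm_jb_j=\log2+1+\mathbb E_\nu J+\mathrm{Ent}(J)\le h(\nu).$$
Decompose $\mu=\sum_km'_k\mu_k$ in the same way. With probability $m_jm'_k$, transport $\nu_j$ to $\mu_k$ using (5). Concavity and Lemma A.1 give (2). ∎

*Proof of the equivalence.* The implication 2 ⇒ 3 follows from (2) and Theorem 2.1, and 3 ⇒ 1 is immediate.

For 3 ⇒ 2, let $\nu\le e^b\lambda$, so that $\mathrm{KL}(\nu)\le b$. Run an exact sampler from $\nu$ to $\lambda$, and replace its word by the empty word if its length exceeds $4c(1+b)$. By Markov's inequality this changes the output law by at most $1/4$. For the sign $-$, reverse the trajectory of an exact sampler from $\lambda$ to $\nu$ and truncate in the same way.

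For 1 ⇒ 3, let $\mathcal L$ be the Banach space of real mean-zero functions in the Orlicz space with Young function $t\log(1+t)$. For $\varphi\in\mathcal L$ set
$$D(\varphi)=\inf\Big\{|F|:\ \sum_iF_i-\sum_i(\Phi_i)_\#F_i=\varphi\lambda\Big\}.$$
Condition 1, applied to the normalized positive and negative parts of $\varphi$, shows that $D$ is finite. Flows can be scaled and summed, and convergence in $\mathcal L$ implies convergence in $L^1$. Hence $\max(D(\varphi),D(-\varphi))$ is a countably subadditive seminorm.

By Zabreiko's lemma, every countably subadditive seminorm on a Banach space is continuous (Megginson, 1998, Lemma 1.6.3). Finally, the Luxemburg norm of a probability density $f$ is at most $1+\int f\log(1+f)\,d\lambda\le3+\mathrm{KL}(f\lambda)$. This proves condition 3. ∎

For $\varepsilon\in[0,1]$ define
$$\ell_\varepsilon(b)=1+\frac{(1+\varepsilon)b+2\log(1+b)+9}{\log p}.$$
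Since $1+h(\nu)\le5(1+\mathrm{KL}(\nu))$, we have
$$\ell_\varepsilon(h(\nu))\le1+\frac{(1+\varepsilon)\mathrm{KL}(\nu)+4\log(1+\mathrm{KL}(\nu))+20.5}{\log p}.$$
Thus **$\ell_\varepsilon$-spreading implies (3)**, and it remains to prove spreading.

### B.2 Universality on Tori

By Sanov's theorem $u$ and $v$ generate a free group, so the $g_i$ freely generate a group $\Gamma$. It acts on $\mathbb T^d$ through the $T_i$.

The stabilizer in $\Gamma$ of a nonzero vector of $\mathbb R^d$ under $\sigma$ is abelian. Indeed, in a standard summand it lies in a unipotent one-parameter group. In the conjugation summand it lies in the centralizer of a non-scalar $2\times2$ matrix. Each summand has an invariant nondegenerate bilinear form, so stabilizers of nonzero covectors are abelian too.

Put $\rho_m=(m+1)p^{-m/2}$. Let $P_m$ be the average of the $p^m$ positive words of length $m$ in $\Gamma$, or the average of their inverses.

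**Lemma B.1.** *The operator $P_m$ has norm at most $\rho_m$ on $\ell^2(\Omega)$, for every $\Gamma$-set $\Omega$ with abelian stabilizers. The same bound holds on the mean-zero subspace of $L^2(\mathbb T^d)$.*

*Proof.* Haagerup (1979, Lemma 1.4) shows that a function on a free group, supported on reduced words of length $m$, has convolution norm at most $m+1$ times its $\ell^2$ norm. This gives the bound on $\ell^2(\Gamma)$.

For an amenable subgroup $\Lambda$, the representation $\ell^2(\Gamma/\Lambda)$ is weakly contained in $\ell^2(\Gamma)$, so it satisfies the same bound (Bekka et al., 2008, Appendices F and G). Decomposing $\Omega$ into orbits proves the first claim.

Each element of $\Gamma$ permutes the nonzero Fourier modes up to phases. Taking absolute values of Fourier coefficients reduces the second claim to the first, with $\Omega$ the set of nonzero integer covectors. ∎

*Proof of Theorem 3.5.* Set
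$$m(b)=\Big\lceil\frac{b+2\log(1+b)+9}{\log p}\Big\rceil\le\ell_0(b).$$
Then $m(b)+1\le15(1+b)$, so $\rho_{m(b)}e^{b/2}\le15e^{-9/2}<1/4$. By Lemma B.1 and Cauchy–Schwarz, a probability density $f$ satisfies
$$\|f\|_2\le e^{b/2}\quad\Longrightarrow\quad\mathrm{TV}\big((P_{m(b)}f)\lambda,\lambda\big)\le\tfrac18. \tag{6}$$
A density bounded by $e^b$ has $\|f\|_2\le e^{b/2}$. Uniformly random words therefore give $\ell_0$-spreading. ∎

### B.3 Universality on Closed Manifolds

#### Tools from differential topology

All manifolds below have dimension $d\ge2$ and carry a smooth positive volume density of finite mass. A *multidisc* is a finite disjoint union of smoothly embedded closed $d$-discs. Removing a multidisc from a connected manifold leaves it connected.

We use three standard results. In the first two, $O$ is a connected manifold without boundary.

- **Moser's theorem** (Moser, 1965, in its compactly supported form). Two volume densities on $O$ with equal mass, which agree outside a compact set, are related by a compactly supported diffeomorphism isotopic to the identity.
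- **The disc theorem** (Hirsch, 1976, §8.3, applied one disc at a time). An embedding into $O$ of a multidisc $D\subset O$ extends to a compactly supported diffeomorphism, provided it preserves orientation when $O$ is orientable.
- **Stability of normal crossings** (Golubitsky and Guillemin, 1973, §III.3). If an immersion of a closed manifold has normal crossings, its image is carried to the image of any $C^\infty$-close immersion by an ambient diffeomorphism.

**Lemma B.2.** *Let $O$ be connected and without boundary.*

*(a) A multidisc of smaller volume than $O$ has a neighborhood that embeds in $O$ preserving volume. If $O$ is oriented, the orientations of the discs can be prescribed.*

*(b) Let $D\subset O$ be a multidisc, and let $\varphi$ be a volume-preserving embedding of a neighborhood of $D$ into $O$, preserving orientation if $O$ is orientable. Then $\varphi|_D$ extends to a compactly supported volume-preserving diffeomorphism of $O$.*

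*Proof.* (a) Embed slightly larger discs with the desired orientations. Extend their pushed-forward volume to a density on $O$ that has the original total mass and equals the original density outside a compact set. Apply Moser's theorem.

(b) Extend $\varphi$ from slightly larger discs by the disc theorem. The pulled-back volume agrees with the original one near $D$ and outside a compact set. Correct it by Moser's theorem on $O\setminus D$. ∎

Let $N$ be a closed manifold and $U\subset N$ an open set. Let $G_U$ be the group of volume-preserving diffeomorphisms equal to the identity off $U$. It is a Baire space in the $C^\infty$ topology, and *generic* means belonging to a suitable residual set.

**Lemma B.3.** *(a) Let $\Lambda$ be a countable group of diffeomorphisms of $N$. Let $\Sigma_0$ be a finite union of submanifolds of dimension less than $d$, and let $\mathcal Y$ be a countable family of submanifolds. For generic $\psi\in G_N$, the set $\Sigma=\psi^{-1}\Sigma_0$ has these properties:*

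- *It meets each $\Lambda$-orbit in at most $d$ points.*
- *For $\gamma\in\Lambda$, the set $\{x\in\Sigma:\gamma x\in\Sigma\setminus\{x\}\}$ is a finite union of submanifolds of dimension at most $d-2$.*
- *For $Y\in\mathcal Y$, the set $\Sigma\cap Y$ is a finite union of submanifolds of dimension less than $\dim Y$. It is empty if $Y$ is a point.*

*(b) Let $\Psi$ be a diffeomorphism of $N$. For generic $\psi\in G_U$, only countably many periodic orbits of $\Psi\psi$ meet $U$.*

*Proof.* Let $U^{(s)}$ be the manifold of $s$-tuples of distinct points of $U$, and let $\mathcal W\subset U^{(s)}\times N^s$ be a submanifold. We claim that for generic $\psi\in G_U$ the map $x\mapsto(x,\psi x_1,\dots,\psi x_s)$ is transverse to $\mathcal W$.

Cover $U^{(s)}$ and $\mathcal W$ by countably many compact sets. Transversality on one such pair is an open condition. To see that it is dense, note that for $d\ge2$ divergence-free fields supported in $U$ take arbitrary values at $s$ distinct points. Compose $\psi$ with the flows of finitely many such fields. This gives a family $\psi_\theta$ for which $(x,\theta)\mapsto(x,\psi_\theta x_1,\dots,\psi_\theta x_s)$ is a submersion near the given compact set and $\theta=0$. The parametric transversality theorem proves the claim.

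For (a), let $\mathcal W$ impose $x_j=\gamma_jx_1$ for $2\le j\le s$, and require each $y_j$ to lie in a given piece of $\Sigma_0$. Its codimension is at least $d(s-1)+s$, so its preimage has dimension at most $d-s$. The cases $s=d+1$ and $s=2$ give the first two properties. For the third, take $s=1$ and let $\mathcal W$ be the product of $Y$ with a piece of $\Sigma_0$.

For (b), the successive visits $x_1,\dots,x_s$ of a periodic orbit to $U$ satisfy $x_{j+1}=\Psi^{m_j}\psi x_j$ cyclically, for some integers $m_j\ge1$. The equations $x_{j+1}=\Psi^{m_j}y_j$ define a submanifold of codimension $sd$. Its preimage is zero-dimensional, hence countable. ∎

#### Cutting the torus

From now on, choose each translation $t_i$ so that its coordinates and $1$ are linearly independent over $\mathbb Q$. The unipotent matrix $\sigma(g_i)$ fixes a nonzero integer covector, along which $T_i$ acts as an irrational rotation. So **no $T_i$ has a periodic point**.

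**Lemma B.4.** *There are a compact null set $Z\subset\mathbb T^d$ and an open set $Q\cong\mathbb R^d$ containing $\mathbb T^d\setminus Z$ such that:*

- **(Z1)** *The sets $Q\cap T_i^{-1}Q$ and $\Omega=\mathbb T^d\setminus(Z\cup T_2^{-1}Z)$ have finitely many components, each diffeomorphic to $\mathbb R^d$.*
- **(Z2)** *Each $\Gamma$-orbit meets $Z$ in at most $d$ points, and points of $Z$ have abelian stabilizers.*
- **(Z3)** *Some $a\in Z\cap Q$ satisfies $\gamma a\notin Z$ for all $\gamma\in\Gamma\setminus\{1\}$.*

*Proof.* Let $Z_0$ be the union of the hypersurfaces $x_j=0$ and $x_j=1/2$, and let $Q_0=(0,1)^d$. We take $Z=\psi^{-1}Z_0$ and $Q=\psi^{-1}Q_0$, with $\psi$ generic and close to the identity.

For $\psi=\mathrm{id}$, the components in (Z1) are convex. The hypersurfaces forming $Z_0\cup T_i^{-1}Z_0$ have normal crossings. Indeed, an integer relation among the normals at a common point would place an integer combination of the coordinates of $t_i$ in $\frac12\mathbb Z$. That combination must be trivial, which forces the whole relation to be trivial. Stability of normal crossings, applied to this family and its subfamilies, gives (Z1).

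The linear parts of two non-commuting elements of $\Gamma$ have no common nonzero fixed vector. These elements thus have finitely many common fixed points on the torus. So only countably many points have a non-abelian stabilizer, and Lemma B.3(a) gives (Z2).

For $\gamma\ne1$ we have $\sigma(\gamma)\ne I$, since $\ker\sigma\subset\{\pm I\}$ and $\Gamma$ is torsion-free. The fixed set of $\gamma$ is therefore a finite union of submanifolds of dimension less than $d$. By Lemma B.3(a), the points $x\in Z$ with $\gamma x\in Z$ for some $\gamma\ne1$ form a countable union of submanifolds of dimension at most $d-2$. They cannot cover $Z\cap Q$, which contains a hypersurface. This proves (Z3). ∎

The next lemma provides regions from which the toral walk can continue indefinitely without crossing the cut. It is essential that $q$ and $n$ do not depend on $\eta$.

**Lemma B.5.** *There are integers $q,n\ge1$, with $2\rho_n\le\min(1/2,\,p^{-n/(2+\varepsilon)})$, such that the following holds. For every $\eta>0$ there are a compact set $C\subset\mathbb T^d\setminus Z$ with $\lambda(C)\ge1-\eta$ and open sets $K^\pm\subset C$ satisfying:*

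- **(K1)** *From each $x\in K^\pm$, at least half of the words of length $n$ give a path under the maps $T_i^{\pm1}$ that stays in $C$ and ends in $K^\pm$.*
- **(K2)** *Any $q+1$ consecutive points of a $T_2$-orbit include a point of $K^+$ and a point of $K^-$.*
- **(K3)** *$T_1a,\ T_2a\in K^+$ and $T_1^{-1}a,\ T_1^{-1}T_2a\in K^-$.*

*Proof.* Fix a sign, and let $(x_m)$ be the uniform random walk with that sign, started at an arbitrary point. If its $\Gamma$-orbit meets $Z$, that orbit has abelian stabilizers. Each probability $\mathbb P(x_m=y)$ is then a matrix entry of $P_m$ on the orbit. By Lemma B.1 and (Z2),
$$\mathbb P(x_m\in Z)\le d\rho_m .$$
Choose $r$ with $d\sum_{m>r}\rho_m\le1/4$, and put
$$Y^\pm=\{x:\ T_w^\pm x\in Z\text{ for some }|w|\le r\}.$$
From a point of $Y^\pm$, the walk hits $Z$ within $r$ steps with probability at least $p^{-r}$. Hence
$$\mathbb P(x_n\in Y^\pm)\le p^rd\sum_{m\ge n}\rho_m .$$
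Fix $n>r$ so large that this is at most $1/4$ and the stated bound on $\rho_n$ holds.

From every starting point, at least half of the words of length $n$ now satisfy $x_m\notin Z$ for $r<m\le n$ and $x_n\notin Y^\pm$. These are finitely many open conditions on the starting point. By compactness, for all small $\delta>0$ and every starting point, at least half of the words satisfy
$$\mathrm{dist}(x_m,Z)>\delta\quad(r<m\le n),\qquad\mathrm{dist}(x_n,Y^\pm)>\delta .$$
Define
$$K^\pm=\{\mathrm{dist}(\cdot,Y^\pm)>\delta\},\qquad C=\{\mathrm{dist}(\cdot,Z)\ge\delta'\}.$$
Take $\delta'\le\delta$ so small that $\lambda(C)\ge1-\eta$ and $T_w^\pm K^\pm\subset C$ for all $|w|\le r$. The latter is possible because the closure of $K^\pm$ misses $Y^\pm$. This proves (K1).

A $T_2$-orbit consists of distinct points of one $\Gamma$-orbit. By (Z2), at most $q=dp^{r+1}$ of them lie in $Y^\pm$. The continuous function $\max_{0\le j\le q}\mathrm{dist}(T_2^jx,Y^\pm)$ is thus positive. This gives (K2) for small $\delta$.

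Finally, $T_w^+T_1$, $T_w^+T_2$, $T_w^-T_1^{-1}$ and $T_w^-T_1^{-1}T_2$ are given by nonempty reduced words of $\Gamma$. By (Z3), the four points in (K3) lie outside the respective sets $Y^\pm$. This gives (K3) for small $\delta$. ∎

#### Transplanting the moves

Put $k=(2q+1)(d+1)$ and $E_i=C\cap T_i^{-1}C$.

**Lemma B.6.** *For any $C,K^\pm$ as in Lemma B.5, there are a volume-preserving identification of $C$ with a subset of $\mathcal S$ and volume-preserving diffeomorphisms $\Phi_i$ of $\mathcal S$ such that:*

1. *$\Phi_i=T_i$ on $E_i$.*
2. *For every $x\in\mathcal S$ and each sign, some word with $|w|\le k$ has $\Phi_w^\pm x\in K^\pm$.*

*Proof.* **Step 1: discs in the torus.** Choose an open ball $B$ centered at $a$, with closure in $Q\setminus C$, so small that (K3) holds with $a$ replaced by any point of $\bar B$. Choose a closed ball $B_0\subset B\cap\Omega$.

Every compact subset of $\mathbb R^d$ lies in the interior of a closed disc. By (Z1) we can therefore choose, in this order:

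- a multidisc $D\subset\Omega$ with $E_2\cup B_0\subset\operatorname{int}D$ and $\lambda(D)>1-\lambda(B_0)$;
- multidiscs $D_i\subset Q\cap T_i^{-1}Q$ whose interiors contain $(C\cup\bar B)\cap T_i^{-1}(C\cup\bar B)$, with $D\subset\operatorname{int}D_2$;
- a closed disc $\Delta\subset Q$ whose interior contains $C$, $\bar B$, and all the sets $D_i$ and $T_iD_i$.

Note that $a\notin D$, because $a\in Z$.

**Step 2: a first extension.** Since $\lambda(\Delta)<1$, Lemma B.2(a) embeds $\Delta$ in $\mathcal S$ preserving volume. We identify $\Delta$ with its image. The $T_i$ preserve the orientation of $\Delta$. So Lemma B.2(b) gives volume-preserving diffeomorphisms $\Psi_i$ of $\mathcal S$ equal to $T_i$ on $D_i$.

Replace $\Psi_1$ by $\Psi_1\psi$ for a generic $\psi\in G_{\mathcal S\setminus D_1}$. No periodic orbit stays in $D_1$, because $T_1$ has none. By Lemma B.3(b), $\Psi_1$ now has only countably many periodic points. By the choice of $B$ and of the $D_i$,
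$$\Psi_1B\cup\Psi_2B\subset K^+,\qquad\Psi_1^{-1}B\cup\Psi_1^{-1}\Psi_2B\subset K^-. \tag{7}$$

**Step 3: a skeleton that can be avoided.** Smoothly triangulate $\mathcal S\setminus\operatorname{int}D$. Let $\Sigma$ be the $(d-1)$-skeleton, which contains $\partial D$.

Move $D$ and the triangulation together by a generic volume-preserving diffeomorphism close to the identity. This preserves the volume of $D$ and the conditions $E_2\cup B_0\subset\operatorname{int}D$, $D\subset\operatorname{int}D_2$ and $a\notin D$. By Lemma B.3(a), we may assume that $\Sigma$ meets each orbit of $\langle\Psi_1,\Psi_2\rangle$ in at most $d$ points. We may also assume that it misses every such orbit containing a periodic point of $\Psi_1$.

We claim that for every $x\in\mathcal S$ and each sign there is an integer $t$, with $0\le t\le d(2q+1)$, such that
$$\Psi_2^j\Psi_1^{\pm t}x\notin\Sigma\qquad\text{for all }|j|\le q. \tag{8}$$
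If $x$ is periodic for $\Psi_1$, take $t=0$. Otherwise the points $\Psi_1^{\pm t}x$ are distinct, so each $j$ excludes at most $d$ values of $t$. This proves the claim.

By compactness, the claim remains true with $\Sigma$ replaced by some open neighborhood $V$. Choose a multidisc $R$, with one disc in each open $d$-simplex, such that
$$\mathcal S=V\cup D\cup R .$$
Then $R\cap D=\emptyset$, so $\lambda(R)<\lambda(B_0)$.

**Step 4: an exchange.** The open set $O=(\mathcal S\setminus D)\cup B$ is the union of two connected sets containing $a$, so it is connected. It contains $R$ and $B_0$ and is disjoint from $E_2$.

By Lemma B.2(a), embed a neighborhood of $R$ in $\operatorname{int}B_0$ by a volume-preserving map $e$, preserving the orientation of $O$ if there is one. Apply Lemma B.2(b) to the map equal to $e$ near $R$ and to $e^{-1}$ near $e(R)$. We obtain a volume-preserving diffeomorphism $g$, compactly supported in $O$, with
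$$g(R)\subset B,\qquad g^{-1}(R)\subset B .$$
Define $\Phi_2=\Psi_2g$, and $\Phi_i=\Psi_i$ for $i\ne2$. Assertion 1 holds because $g$ is the identity on $E_2$.

**Step 5: every point escapes.** Fix $x$ and a sign. Take $t$ as in (8), with $V$ in place of $\Sigma$, and put $y_j=\Psi_2^j\Phi_1^{\pm t}x$. Then $y_j\in D\cup R$ for $|j|\le q$. Call a point *plain* if it lies in $D\setminus B$. At a plain point, $g$ is the identity and $\Phi_2=\Psi_2=T_2$.

*Sign $+$.* If $y_0,\dots,y_{q-1}$ are plain, then $y_0,\dots,y_q$ is an orbit segment of both $\Phi_2$ and $T_2$. It meets $K^+$ by (K2). Otherwise, let $y_j$ be the first point that is not plain. It equals $\Phi_2^jy_0$, and (7) applies:

- If $y_j\in B$, then $\Phi_1y_j\in K^+$.
- If $y_j\in R$, then $\Phi_2y_j\in\Psi_2B\subset K^+$.

*Sign $-$.* If $y_{-1},\dots,y_{-q}$ are plain, then $y_{-q},\dots,y_0$ is an orbit segment of both $\Phi_2$ and $T_2$. It meets $K^-$ by (K2). Otherwise, let $j\ge1$ be least with $y_{-j}$ not plain. Then $y_{1-j}=\Phi_2^{1-j}y_0$, and (7) applies again:

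- If $y_{-j}\in B$, then $y_{1-j}\in\Psi_2B$, so $\Phi_1^{-1}y_{1-j}\in K^-$.
- If $y_{-j}\in R$, then $\Phi_2^{-1}y_{1-j}=g^{-1}y_{-j}\in B$, and $\Phi_1^{-1}$ sends this point into $K^-$.

In all cases at most $d(2q+1)+q+1\le k$ moves are used. ∎

#### Proof of Theorem 3.6

The integers $n$ and $k$ are already fixed. With $m(\cdot)$ as in Appendix B.2, choose $b_0\ge4$ and then $\eta>0$ such that
$$\frac{\varepsilon b_0}{2\log p}\ge3k+2+n+m(4),\qquad(m(b_0)+1)\,e^{b_0/2}\sqrt\eta\le\frac18. \tag{9}$$
Take the moves given by Lemmas B.5 and B.6 for this $\eta$. We show that they are $\ell_\varepsilon$-spreading. The argument is the same for both signs, and we write $K$ for $K^\pm$.

**Moderate densities.** Let $f$ be a probability density on $\mathcal S$ with $\|f\|_2\le e^{b/2}$, where $b\le b_0$. Extend the identification of $C$ to an isomorphism of probability spaces between $\mathcal S$ and $\mathbb T^d$. Run the walks on both spaces from corresponding points, with the same $m(b)$ uniform letters.

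The two walks agree as long as the toral walk stays in $C$. At each time, the toral walk has a density of $L^2$ norm at most $e^{b/2}$. By Cauchy–Schwarz and (9), it leaves $C$ with probability at most $1/8$. Together with (6), this shows that the walk on $\mathcal S$ ends within $1/4$ of $\lambda$.

This proves the spreading condition for $b\le b_0$.

**Concentrated densities.** Let $\nu\le e^b\lambda$ with $b>b_0$. Send each point into $K$ by the first word, in a fixed ordering, that satisfies Lemma B.6(2). There are fewer than $p^{k+1}$ such words and each preserves volume. The resulting density $f_0$ is supported in $K$ and satisfies
$$\|f_0\|_2\le(p^{k+1}e^b)^{1/2}.$$

Next apply blocks of length $n$, each chosen uniformly among the words allowed by (K1) at the current point. Along these paths the moves agree with the toral maps. Each allowed word has probability at most $2p^{-n}$. Viewed on the torus, the successive densities therefore satisfy $f_{j+1}\le2P_nf_j$ pointwise. Lemma B.1 gives
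$$\|f_{j+1}\|_2\le2+2\rho_n\|f_j\|_2,\qquad\text{hence}\qquad\|f_j\|_2\le4+p^{-nj/(2+\varepsilon)}\|f_0\|_2 .$$
After
$$j=\Big\lceil\frac{(1+\varepsilon/2)(b/\log p+k+1)}n\Big\rceil$$
blocks we have $\|f_j\|_2\le5\le e^2$. The moderate case then brings the law within $1/4$ of $\lambda$ in $m(4)$ further moves. By (9), the total length is at most
$$k+\Big(1+\frac\varepsilon2\Big)\Big(\frac b{\log p}+k+1\Big)+n+m(4)\ \le\ \frac{(1+\varepsilon)b}{\log p}\ \le\ \ell_\varepsilon(b).$$
The moves are thus $\ell_\varepsilon$-spreading, and (3) follows from Appendix B.1. ∎

## C. Lower Bounds

*Proof of Proposition 3.2.* Let $\pi$ be the transition kernel of the fixed policy. Suppose that all pairs of bounded densities are joined by exact flows with this policy.

Call $A$ absorbing if $\pi(x,A)=1$ for almost every $x\in A$. For such a set, (1) forces $\mu(A)\ge\nu(A)$. Taking $\nu$ and $\mu$ uniform on $A$ and on its complement shows that absorbing sets are null or conull.

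There is at most one invariant probability $\omega\ll\lambda$. Indeed, if $\omega,\omega'$ are two such probabilities, then $(\omega-\omega')^+$ is invariant. The set where its density is positive is absorbing and cannot be conull, so it is null.

Let $\varphi$ be bounded with mean zero. By assumption there are finite measures $G,G'\ll\lambda$ with
$$G-G\pi=\varphi\lambda,\qquad G'-G'\pi=-\varphi\lambda .$$
The sum $G+G'$ is invariant, and it is nonzero if $\varphi\ne0$. So $\omega$ exists and $G\le c_\varphi\omega$ for some constant $c_\varphi$. Consequently, for all $n$,
$$\Big|\sum_{t<n}(\varphi\lambda)\pi^t\Big|=|G-G\pi^n|\le c_\varphi\omega .$$
View these sums as linear maps from mean-zero $L^\infty(\lambda)$ to $L^\infty(\omega)$. The closed graph and uniform boundedness theorems let us take $c_\varphi=c\|\varphi\|_\infty$, with $c$ independent of $n$.

Fix $n$. Partition $\mathcal S$ into finitely many sets $A$, so small that each $U_A=\bigcup_{|w|<n}\Phi_w^{-1}A$ has measure at most $1/2$. Choose $\varphi$ of mean zero, with $|\varphi|\le1$ and $\varphi=1$ on $U_A$. No point outside $U_A$ reaches $A$ in fewer than $n$ moves, so
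$$\sum_{t<n}(\lambda\pi^t)(A)\le c\,\omega(A).$$
Summing over $A$ gives $n\le c$ for every $n$, a contradiction. ∎

*Proof of Theorem 3.7(a).* We may assume $\mathrm{KL}(\nu)<\infty$. Let $W$ be the word applied by the sampler. Let $f_w$ be the density of $\mathbb P(s_1\in\cdot\,,W=w)$, and let $c_w$ be its mass. Then $\nu$ has density $f=\sum_wf_w$, and $\mu$ has density $\sum_wf_w\circ\Phi_w^{-1}$. Convexity, volume preservation and $f_w\le f$ give
$$\mathrm{KL}(\mu)\le\sum_w\int f_w\log\frac{f_w}{c_w}\,d\lambda\le\mathrm{KL}(\nu)+\mathrm{Ent}(W).$$
Also $\mathrm{Ent}(W)\le\mathbb E|W|\log p+\mathrm{Ent}(|W|)$. Apply (4) with $|W|=\tau-1$. ∎

*Proof of Theorem 3.7(b).* Let $n=\lfloor H/\log p\rfloor$, and partition $\mathcal S$ into $p^n$ sets of equal volume. For a set $A$ of the partition, let $L_A(x)$ be the least length of a word sending $x$ into $A$, or $\infty$ if there is none.

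A point reaches fewer than $p^j$ of these sets by words of length less than $j$. Averaging over the partition, some $A$ satisfies
$$\sum_{j=1}^n\nu(L_A<j)\le\sum_{j=1}^np^{j-n}\le2 .$$
Let $\mu$ be uniform on $A$, so that $\mu\le e^H\lambda$. A sampler with error at most $\delta$ ends in $A$ with probability at least $1-\delta$. Therefore
$$\mathbb P(\tau-1\ge j)\ge1-\delta-\nu(L_A<j).$$
Summing over $1\le j\le n$ gives $\mathbb E\tau\ge(1-\delta)n-1\ge(1-\delta)H/\log p-2$. ∎
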